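\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}

\title{Record-Space Aggregation for Private Non-convex ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give faster rates for privately finding stationary points of smooth
non-convex empirical risks with $d$ parameters and $N$ records. The best
polynomial-time bound has been $\tilde O(d^{1/3}/(\epsilon N)^{2/3})$. Our main
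theorem contains this bound and improves it by using the geometry of the
records. Suppose the records lie in $[0,1]^p$ and the gradient has smoothness of
order $s\ge1$ in the record. For every fixed $p$ and $s$ we gain a polynomial
factor, in every dimension $d$ and in polynomial time. We also obtain the rate
$\tilde O((\epsilon N)^{-\min\{1,\,1/2+s/p\}})$, which is free of $d$, and show
that no private algorithm does better when $d\ge\epsilon N$. More generally, for
every totally bounded record space we determine the high-dimensional minimax
rate under concentrated privacy, up to logarithmic factors. For unrestricted
record spaces our rate matches the known one.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trained model can reveal the records it was trained on. Differential privacy
limits this leakage by bounding the effect of each record on the distribution of
the output.

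\begin{Definition}[Differential Privacy \citep{dmns}]
A randomized algorithm $M$ on $\X^N$ is $(\epsilon,\delta)$-DP if
$P[M(D)\in E]\le e^\epsilon P[M(D')\in E]+\delta$ for every event $E$ and all
datasets $D,D'$ that differ in one record.
\end{Definition}

We study private empirical risk minimization (ERM) without convexity. The input
is $x_1,\dots,x_N\in\X$, the objective is
\[
F(w)=\frac1N\sum_{i=1}^N f(w,x_i),\qquad w\in\R^d,
\]
and the goal is to make $\|\nabla F(w)\|$ small. The whole sequence of iterates
must be private.

Noisy gradient descent reaches gradient norm
$\tilde O(d^{1/4}/\sqrt{\epsilon N})$ \citep{zhang,wyx}. \citet{tc} used
smoothness in $w$ to lower the sensitivity of the released quantities, and
obtained $\tilde O(d^{1/3}/(\epsilon N)^{2/3}+1/\sqrt N)$. \citet{arora} proved
the same rate without the second term, along with a lower bound of
$\Omega(\sqrt d/(\epsilon N))$. The exponent $2/3$ remains the benchmark for
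efficient methods; see for example \citet{xu}. \citet{luw} reach
$\tilde O(d^{2/3}/(\epsilon N))$ in time exponential in $d$, given a known set of
constant diameter that contains a near-minimizer. All of these upper bounds are
vacuous once $d\ge(\epsilon N)^2$. The lower bound, however, uses records that
have as many coordinates as the model, and models are often far larger than
their inputs.

Tools from query release do exploit small record spaces. If the gradient is
Lipschitz in $x\in[0,1]^p$, one can optimize on synthetic data with Wasserstein
error $\tilde O((\epsilon N)^{-1/p})$ \citep{bsv,hvz}, and \citet{smoothq} treat
smoother queries. Alternatively, one can answer gradient queries by private
multiplicative weights \citep{hr,gru,ullman}, in the vector forms of \citet{fgv}
or \citet{ghazi}. The last two papers concern convex losses, but the same route
gives non-convex gradient norm
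$\tilde O((\log|\X|)^{1/4}/\sqrt{\epsilon N})$. We regard this exponent $1/2$ as
known.

\textbf{Contributions.} We lower the sensitivity in two variables, the parameter
and the record. The gradient is split into scales of the record space. The coarse
scales are tracked with an error that does not depend on $d$, and only a small
remainder is left to a variance-reduced estimator. Theorem~\ref{thm:main} bounds
the error for any such splitting. The trivial splitting gives the rate of
\citet{tc}. Other splittings give the following.
\begin{itemize}
\item Let $\X=[0,1]^p$, and let the gradient have smoothness of order $s$ in $x$,
where $s=1$ means Lipschitz. For fixed $p$ and $s$ we find in polynomial time a
point with gradient norm $\tilde O(1/(\epsilon N))$ if $p\le2s$, and
\begin{equation}\label{eq:headline}
\tilde O\left(\min\left\{\frac{1}{(\epsilon N)^{1/2+s/p}},\
\frac{d^{1/3}}{(\epsilon N)^{2/3}}\cdot(d\epsilon N)^{-\frac{2s}{9p-12s}}
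\right\}\right)
\end{equation}
if $p>2s$ (Corollary~\ref{cor:smooth}). The second term improves on \citet{tc}
and \citet{arora} for every $d$. The first improves on multiplicative weights,
and on \citet{luw} when $d\gg(\epsilon N)^{3/4-3s/(2p)}$. For $s=1$ it is the
product of the two query-release rates above.
\item The $d$-free rate is optimal up to logarithmic factors among all private
algorithms when $d\ge\epsilon N$. We also prove nearly matching bounds, in terms
of covering numbers, for every totally bounded record space
(Corollary~\ref{cor:cover} and Theorem~\ref{thm:lower}). The hard losses are
convex, so non-convexity costs at most logarithmic factors in this regime.
\end{itemize}
We do not improve the worst case over all record spaces.

The ingredients have the following sources. Chaining over the record space was
used by \citet{bbns} for a fixed workload of queries, on top of the projection
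mechanism of \citet{ntz}. Answering adaptive queries with an online learner is
due to \citet{hr} and \citet{gru}. Our two update rules and their potentials are
those of online regression \citep{kw}. The remainder is handled by the private
SPIDER estimator \citep{spider,arora}. What we add is an estimator for adaptive
gradient queries that has nearly the optimal one-query error at each scale, its
combination with variance reduction, and the resulting rates.

\textbf{Organization.} Section~\ref{sec:prelim} gives assumptions and
background. Section~\ref{sec:single} treats one scale. Section~\ref{sec:multi}
combines scales and states the main theorem, its corollaries and the lower
bounds. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Assumptions.} For every $x\in\X$, the function $f(\cdot,x)$ is
$G$-Lipschitz and has an $L$-Lipschitz gradient. Gradients are taken in $w$,
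norms are Euclidean and $\log$ is natural. The starting point satisfies
$F(w_1)-\inf F\le R$. The loss $f$, the space $\X$, the point $w_1$ and the
constants $G,L,R>0$ are public. Privacy will hold even for datasets that violate
the bound $R$.

\textbf{Differential Privacy.} An algorithm is $\rho$-zCDP \citep{bs} if, for
every order $z>1$, the R\'enyi divergence between its outputs on neighboring
datasets is at most $z\rho$. This is also the guarantee of \citet{tc}. For
$\epsilon\le\log(1/\delta)$, taking $\rho=\epsilon^2/(9\log(1/\delta))$ gives
$(\epsilon,\delta)$-DP; see Appendix~\ref{app:rdp}. We write
\[
n=N\sqrt\rho,\qquad \kappa=\frac{\sqrt d}{n},\qquad
\psi_n(m)=\min\left\{1,\ \frac{\sqrt m}{n},\
\frac{(\log m)^{1/4}}{\sqrt n}\right\}.
\]
With the above choice of $\rho$, we have $n=\epsilon N/(3\sqrt{\log(1/\delta)})$.

\textbf{Gradients as linear queries.} If $\X$ has $m$ elements, then
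$\nabla F(w)=A(w)h$. Here $h$ is the normalized histogram of the data, and $A(w)$
is the public matrix with columns $\nabla f(w,x)$. Suppose we release $h$ once,
with noise of size $1/n$ in each entry. At a fixed $w$ the noise terms cancel,
and the gradient error is $O(G\sqrt m/n)$. The iterates depend on the noise,
though, and the bound that holds for all $w$ is only $O(Gm/n)$. The next section
restores the smaller error along the iterates.

\section{Private Normalized Descent with Record Weights}\label{sec:single}

Both of our optimizers use the update
\begin{equation}\label{eq:step}
w_{t+1}=w_t-\eta\,v_t/\|v_t\|,\qquad t=1,\dots,T,
\end{equation}
where $v_t$ estimates $\nabla F(w_t)$, and $w_{t+1}=w_t$ if $v_t=0$. The output
$\hat w$ is uniform on $w_1,\dots,w_T$.

Momentum averages noisy gradients in parameter space, so old measurements lose
their value as $w$ moves. Algorithm~\ref{alg:tracker} accumulates them in a
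weight vector $\theta_t$ instead. Its target is the histogram, which does not
move. We state the algorithm for a set $U$ of size $m$ and a vector
$h=\frac1N\sum_i\phi(x_i)$, where $\phi$ is a public map from $\X$ to probability
vectors on $U$. The matrices $A_t\in\R^{d\times U}$ have columns of norm at most
$B$ and may depend on everything released earlier.

\begin{algorithm}[ht]
\caption{$\textsc{Tracker}(h,B,\nu,T)$}\label{alg:tracker}
\begin{algorithmic}
\STATE Set $\sigma^2=4B^2T/\nu^2$.
\IF{$\psi_\nu(m)=1$}
\STATE Answer every query with $0$ and skip the rest.
\ELSIF{$\psi_\nu(m)=\sqrt m/\nu$}
\STATE \emph{Additive mode:} $\theta_1=h+\Gauss(0,2\nu^{-2}I)$ and
$\gamma=1/(B^2T)$.
\ELSE
\STATE \emph{Multiplicative mode:} $\theta_1$ is uniform on $U$ and
$\gamma=\nu\sqrt{\log m}/(3B^2T)$.
\ENDIF
\FOR{$t=1,\dots,T$}
\STATE Receive $A_t$ and answer $A_t\theta_t$.
\STATE Release $y_t=A_th+\zeta_t$ with $\zeta_t\sim\Gauss(0,\sigma^2I)$, and set
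$c_t=A_t^\top(y_t-A_t\theta_t)$.
\STATE \emph{Additive mode:} $\theta_{t+1}=\theta_t+\gamma c_t$.
\STATE \emph{Multiplicative mode:}
$\theta_{t+1}(u)\propto\theta_t(u)\exp(\gamma c_t(u))$, normalized to sum to $1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Privacy guarantee]\label{thm:priv1}
Algorithm~\ref{alg:tracker} reads the data only through Gaussian releases whose
zCDP costs sum to at most $\nu^2/N^2$.
\end{Theorem}

The utility analysis uses two lemmas.

\begin{Lemma}\label{lem:track}
If $T\ge\nu^2\psi_\nu(m)^2$, then the answers $\hat g_t$ of
Algorithm~\ref{alg:tracker} satisfy
\[
\frac1T\sum_{t=1}^T\E\|\hat g_t-A_th\|^2\le12B^2\psi_\nu(m)^2.
\]
\end{Lemma}

\begin{Lemma}[A variant of Lemma 2 of \citealp{cm}]\label{lem:descent}
Let $\alpha>0$, $T\ge LR/\alpha^2$ and $\eta=R/(\alpha T)$. For any estimates
$v_t$, the iterates \eqref{eq:step} satisfy
\[
\E\|\nabla F(\hat w)\|\le\frac32\alpha+
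\frac2T\sum_{t=1}^T\E\|v_t-\nabla F(w_t)\|.
\]
\end{Lemma}

\begin{Theorem}[Utility guarantee]\label{thm:finite}
Let $2\le|\X|=m<\infty$ and $\alpha=G\psi_n(m)$. Take
$T\ge\max\{LR/\alpha^2,\,n^2\psi_n(m)^2\}$ and $\eta=R/(\alpha T)$, and let $v_t$
be the answer of $\textsc{Tracker}(h,G,n,T)$ to $A(w_t)$. Then the iterates are
$\rho$-zCDP and $\E\|\nabla F(\hat w)\|\le9G\psi_n(m)$.
\end{Theorem}

The bound does not involve $d$, $L$ or $R$, even logarithmically. The noise
$\zeta_t$ has norm about $\sigma\sqrt d$, but the update sees only its inner
products with the columns of $A_t$. Each of these has standard deviation at most
$\sigma B$. Moreover, $\gamma T$ and $\sigma^2/T$ do not depend on $T$, so extra
descent steps cost no accuracy.

\section{Sensitivity Reduction across Scales}\label{sec:multi}

Rounding a continuous record space to one fine grid and applying
Theorem~\ref{thm:finite} is wasteful. It pays for the number of cells in the
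finest grid and for the full gradient norm $G$ at once. We use a sequence of
grids. A coarse grid has few cells. A fine grid has many, but it only has to
correct the previous one, and the correction has low sensitivity.

\begin{Definition}\label{def:split}
A \emph{splitting} with $J\ge0$ scales is a public identity
\[
\nabla f(w,x)=g_0(w)+\sum_{j=1}^JA^j(w)\phi_j(x)+\xi(w,x).
\]
Here $\phi_j(x)$ is a probability vector on a set $U_j$ of finite size $m_j$, and
the columns of $A^j(w)$ have norm at most $B_j$. The remainder satisfies
$\|\xi(w,x)\|\le r$ and is $\Lambda$-Lipschitz in $w$. The bounds $B_j,r,\Lambda$
are positive. The \emph{cost} of the splitting is
\begin{equation}\label{eq:cost}
\alpha=\sqrt J\sum_{j=1}^JB_j\psi_n(m_j)+\mathcal E,\qquad
\mathcal E=\min\left\{r,\ (r\Lambda R)^{1/3}\kappa^{2/3}+r\kappa\right\}.
\end{equation}
\end{Definition}

Every loss has the trivial splitting with $J=0$, $g_0=0$, $r=G$ and $\Lambda=L$.
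Write $h_j=\frac1N\sum_i\phi_j(x_i)$ and $\Xi(w)=\frac1N\sum_i\xi(w,x_i)$.
Algorithm~\ref{alg:main} runs one tracker for each scale. It drops $\Xi$ if $r$
is small, and otherwise estimates it from its increments.

\begin{algorithm}[ht]
\caption{Multiscale private normalized descent}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} data, $w_1$, $\rho$, and a splitting of cost $\alpha$.
\STATE Set $P=\lceil\Lambda R/(r\alpha)\rceil$ if $r>\alpha$, and $P=1$ otherwise.
\STATE Let $T$ be the least multiple of $P$ with $T\ge LR/\alpha^2$ and
$T\ge n^2\psi_n(m_j)^2$ for all $j$.
\STATE Set $\eta=R/(\alpha T)$, $\sigma_1^2=8r^2P/n^2$ and
$\sigma_2^2=8\Lambda^2\eta^2T/n^2$.
\STATE For $j=1,\dots,J$, start $\textsc{Tracker}(h_j,B_j,n/\sqrt{2J},T)$.
\FOR{$t=1,\dots,T$}
\STATE For each $j$, let $\hat g_t^j$ be the answer of tracker $j$ to $A^j(w_t)$.
\IF{$r\le\alpha$}
\STATE $\hat\Xi_t=0$.
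\ELSIF{$T/P$ divides $t-1$}
\STATE $\hat\Xi_t=\Xi(w_t)+\Gauss(0,\sigma_1^2I)$.
\ELSE
\STATE $\hat\Xi_t=\hat\Xi_{t-1}+\Xi(w_t)-\Xi(w_{t-1})+\Gauss(0,\sigma_2^2I)$.
\ENDIF
\STATE Set $v_t=g_0(w_t)+\sum_j\hat g_t^j+\hat\Xi_t$ and apply \eqref{eq:step}.
\ENDFOR
\STATE \textbf{return} $w_1,\dots,w_T$.
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:error}
In Algorithm~\ref{alg:main},
$\frac1T\sum_{t=1}^T\E\|v_t-\nabla F(w_t)\|\le6\alpha$.
\end{Lemma}

\begin{Theorem}[Privacy guarantee]\label{thm:priv2}
Algorithm~\ref{alg:main} is $\rho$-zCDP.
\end{Theorem}

\begin{Theorem}[Utility guarantee]\label{thm:main}
For every splitting, Algorithm~\ref{alg:main} satisfies
\[
\E\|\nabla F(\hat w)\|\le14\left(\sqrt J\sum_{j=1}^JB_j\psi_n(m_j)+
\min\left\{r,\ (r\Lambda R)^{1/3}\kappa^{2/3}+r\kappa\right\}\right).
\]
It takes $T=O(1+(L+\Lambda)R/\alpha^2+\max_jm_j)$ iterations.
\end{Theorem}

For the trivial splitting the bound is $O((GLR)^{1/3}\kappa^{2/3}+G\kappa)$,
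which is the rate of \citet{tc} in the form proved by \citet{arora}. We now turn
to splittings that do better.

Let $\X=[0,1]^p$ and let $s\ge1$ be an integer. We say that the gradient is
\emph{$(s,M)$-smooth in the record} if, for every $w$, the map
$x\mapsto\nabla f(w,x)$ is $s-1$ times continuously differentiable and its
partial derivatives of order $s-1$ are $M$-Lipschitz. A loss whose gradient is
jointly Lipschitz in $(w,x)$ satisfies this with $s=1$.

\begin{Corollary}\label{cor:smooth}
Suppose the gradient is $(s,M)$-smooth in $x\in[0,1]^p$ and $n\ge2$. Treat
$p,s,M,G,L,R$ as constants. Algorithm~\ref{alg:main} achieves each of the
following in time polynomial in $N$, $n$ and $d$, given a gradient oracle:
\begin{enumerate}
\item[(a)] $\E\|\nabla F(\hat w)\|=O\big(n^{-\min\{1,\,1/2+s/p\}}\log^2n\big)$;
\item[(b)] if $p>2s$,
$\E\|\nabla F(\hat w)\|=O\big(\kappa^{2/3}(dn)^{-2s/(9p-12s)}\sqrt{\log(dn)}\big)$.
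\end{enumerate}
\end{Corollary}

For a general record space, let $\varrho$ be a public pseudometric on $\X$ such
that
\begin{equation}\label{eq:metric}
\|\nabla f(w,x)-\nabla f(w,x')\|\le\varrho(x,x')\qquad\text{for all }w,x,x'.
\end{equation}
One choice is always the supremum of the left side over $w$. Let $\Cov(r)$ be the
least number of closed balls of radius $r$ that cover $\X$. When these numbers
are all finite, that is, when $\X$ is totally bounded, put
\[
\Psi_n=\sup_{r>0}\ r\,\psi_n(\Cov(r)).
\]

\begin{Corollary}\label{cor:cover}
Suppose \eqref{eq:metric} holds, $(\X,\varrho)$ is totally bounded with positive
diameter, and $n\ge2$. Then Algorithm~\ref{alg:main} achieves
$\E\|\nabla F(\hat w)\|=O(\Psi_n\log^{3/2}n)$, with an absolute constant.
\end{Corollary}

Corollaries~\ref{cor:smooth}(a) and \ref{cor:cover} are nearly optimal. The next
theorem places no limit on running time or on access to the loss, and it
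requires privacy only of the final output.

\begin{Theorem}[Lower bounds]\label{thm:lower}
In each setting below there is a convex loss with $G\le3/2$, $L=1$ and $R\le1/8$
for which every private algorithm has the stated error on some dataset.
\begin{enumerate}
\item[(a)] Let $\delta\le\epsilon\le1/6$ and $2\le\epsilon N\le d$. The gradient
is $(s,1)$-smooth in $x\in[0,1]^p$, and under $(\epsilon,\delta)$-DP,
\[
\E\|\nabla F(\hat w)\|=\Omega_{p,s}\big((\epsilon N)^{-\min\{1,\,1/2+s/p\}}\big).
\]
\item[(b)] Let $\rho\le1/8$, $n\ge2$ and $d\ge n^2$, and let $(\X,\varrho)$ be
any totally bounded space with diameter in $(0,1]$. The loss satisfies
\eqref{eq:metric}, and under $\rho$-zCDP,
\[
\E\|\nabla F(\hat w)\|=\Omega\big(\Psi_n/\log^{1/4}n\big).
\]
\end{enumerate}
\end{Theorem}

\section{Conclusions}\label{sec:conclusion}

Smoothness in the parameters lowers the sensitivity of gradient increments along
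a trajectory. Regularity in the record lowers it across scales of the data. Using
both gives a polynomial improvement on the $2/3$ rate whenever the gradient is
Lipschitz in a record of fixed dimension. For large models the resulting rates
are optimal up to logarithmic factors.

\textbf{Limitations:} Our bounds improve on earlier ones only when the record
space has moderate covering numbers. The worst-case gap between the exponents
$2/3$ and $1$ is not narrowed here. The gain in \eqref{eq:headline} shrinks as
$p/s$ grows, and the constants and running time are exponential in $p$.
Theorem~\ref{thm:finite} has no such constants, but its running time is at least
linear in $|\X|$. Regularity in the record must hold uniformly in $w$, as the
bounds $G$ and $L$ do. Algorithm~\ref{alg:main} uses full batches, and we have not
optimized its gradient complexity. We do not know whether
Corollary~\ref{cor:smooth}(b) is optimal for small $d$.

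{\small
\begin{thebibliography}{99}
\bibitem[Arora et~al.(2023)]{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez,
C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary
points in differentially private optimization. In \emph{ICML}, 2023.
\bibitem[B{\l}asiok et~al.(2019)]{bbns} J.~B{\l}asiok, M.~Bun, A.~Nikolov, and
T.~Steinke. Towards instance-optimal private query release. In \emph{SODA}, 2019.
\bibitem[Boedihardjo et~al.(2024)]{bsv} M.~Boedihardjo, T.~Strohmer, and
R.~Vershynin. Private measures, random walks, and synthetic data.
\emph{Probability Theory and Related Fields}, 2024.
\bibitem[Bun and Steinke(2016)]{bs} M.~Bun and T.~Steinke. Concentrated
differential privacy: Simplifications, extensions, and lower bounds. In
\emph{TCC}, 2016.
\bibitem[Bun et~al.(2014)]{buv} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting
codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
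\bibitem[Cutkosky and Mehta(2020)]{cm} A.~Cutkosky and H.~Mehta. Momentum
improves normalized SGD. In \emph{ICML}, 2020.
\bibitem[Dwork et~al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and
A.~Smith. Calibrating noise to sensitivity in private data analysis. In
\emph{TCC}, 2006.
\bibitem[Fang et~al.(2018)]{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated
differential estimator. In \emph{NeurIPS}, 2018.
\bibitem[Feldman et~al.(2017)]{fgv} V.~Feldman, C.~Guzm\'an, and S.~Vempala.
Statistical query algorithms for mean vector estimation and stochastic convex
optimization. In \emph{SODA}, 2017.
\bibitem[Ghazi et~al.(2024)]{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar,
P.~Manurangsi, R.~Meka, and C.~Zhang. On convex optimization with semi-sensitive
features. In \emph{COLT}, 2024.
\bibitem[Gupta et~al.(2012)]{gru} A.~Gupta, A.~Roth, and J.~Ullman. Iterative
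constructions and private data release. In \emph{TCC}, 2012.
\bibitem[Hardt and Rothblum(2010)]{hr} M.~Hardt and G.~Rothblum. A
multiplicative weights mechanism for privacy-preserving data analysis. In
\emph{FOCS}, 2010.
\bibitem[He et~al.(2023)]{hvz} Y.~He, R.~Vershynin, and Y.~Zhu. Algorithmically
effective differentially private synthetic data. In \emph{COLT}, 2023.
\bibitem[Kivinen and Warmuth(1997)]{kw} J.~Kivinen and M.~Warmuth. Exponentiated
gradient versus gradient descent for linear predictors. \emph{Information and
Computation}, 1997.
\bibitem[Lowy et~al.(2024)]{luw} A.~Lowy, J.~Ullman, and S.~Wright. How to make
the gradients small privately: Improved rates for differentially private
non-convex optimization. In \emph{ICML}, 2024.
\bibitem[Nikolov et~al.(2013)]{ntz} A.~Nikolov, K.~Talwar, and L.~Zhang. The
geometry of differential privacy: The sparse and approximate cases. In
\emph{STOC}, 2013.
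\bibitem[Tran and Cutkosky(2022)]{tc} H.~Tran and A.~Cutkosky. Momentum
aggregation for private non-convex ERM. In \emph{NeurIPS}, 2022.
arXiv:2210.06328.
\bibitem[Ullman(2015)]{ullman} J.~Ullman. Private multiplicative weights beyond
linear queries. In \emph{PODS}, 2015.
\bibitem[Wang et~al.(2017)]{wyx} D.~Wang, M.~Ye, and J.~Xu. Differentially
private empirical risk minimization revisited: Faster and more general. In
\emph{NeurIPS}, 2017.
\bibitem[Wang et~al.(2016)]{smoothq} Z.~Wang, C.~Jin, K.~Fan, J.~Zhang,
J.~Huang, Y.~Zhong, and L.~Wang. Differentially private data releasing for
smooth queries. \emph{JMLR}, 2016.
\bibitem[Xu et~al.(2026)]{xu} D.~Xu, Y.~Tao, M.~Ding, C.~Fan, and D.~Wang.
Finding differentially private second order stationary points in stochastic
minimax optimization. arXiv:2602.01339, 2026.
\bibitem[Zhang et~al.(2017)]{zhang} J.~Zhang, K.~Zheng, W.~Mou, and L.~Wang.
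Efficient private ERM for smooth objectives. In \emph{IJCAI}, 2017.
\end{thebibliography}}

\appendix

\section{R\'enyi Differential Privacy}\label{app:rdp}

We use four facts from \citet{bs}.
\begin{enumerate}
\item[(P1)] Adding $\Gauss(0,\sigma^2I)$ to a function of Euclidean sensitivity
$\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
\item[(P2)] The zCDP parameters add under adaptive composition and are preserved
by post-processing.
\item[(P3)] If $M$ is $\rho$-zCDP and $D,D'$ differ in $g$ records, then
$\KL(M(D)\,\|\,M(D'))\le g^2\rho$.
\item[(P4)] $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\end{enumerate}
For $\rho=\epsilon^2/(9\log(1/\delta))$ and $\epsilon\le\log(1/\delta)$, the
first parameter in (P4) is at most $\epsilon/9+2\epsilon/3\le\epsilon$.

\section{Proofs for Section~\ref{sec:single}}

\subsection{Privacy}

\begin{proof}[Proof of Theorem~\ref{thm:priv1}]
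Two probability vectors are at Euclidean distance at most $\sqrt2$, so $h$ has
sensitivity $\sqrt2/N$. By (P1), the additive initialization costs
$\nu^2/(2N^2)$. Given the earlier releases, $A_t$ is fixed. Each $A_t\phi(x)$ is a
convex combination of columns, so $A_th$ has sensitivity $2B/N$. Hence each $y_t$
costs $(2B/N)^2/(2\sigma^2)=\nu^2/(2N^2T)$. No other step reads the data.
\end{proof}

\subsection{Utility}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
If $\psi_\nu(m)=1$, the error is $\|A_th\|\le B$. Otherwise put
$e_t=A_t(h-\theta_t)$, so that $c_t=A_t^\top(e_t+\zeta_t)$. Let $\E_t$ denote
expectation given everything drawn before $\zeta_t$. This conditioning fixes
$A_t$, $\theta_t$ and $e_t$.

\emph{Additive mode.} The hypothesis reads $T\ge m$, so $\gamma mB^2\le1$. Since
$\|A_t\|_F^2\le mB^2$,
\begin{align*}
\E_t\|\theta_{t+1}-h\|^2
&=\|\theta_t-h\|^2-2\gamma\|e_t\|^2+\gamma^2\|A_t^\top e_t\|^2
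+\gamma^2\sigma^2\|A_t\|_F^2\\
&\le\|\theta_t-h\|^2-\gamma\|e_t\|^2+\gamma^2\sigma^2mB^2.
\end{align*}
Sum over $t$ and use $\E\|\theta_1-h\|^2=2m/\nu^2$ to get
\[
\frac1T\sum_t\E\|e_t\|^2\le\frac{2m}{\nu^2\gamma T}+\gamma\sigma^2mB^2
=\frac{6B^2m}{\nu^2}.
\]

\emph{Multiplicative mode.} If $m=1$ then $\theta_t=h$, so assume $m\ge2$. The
hypothesis reads $T\ge\nu\sqrt{\log m}$, so $\gamma B^2\le1$. Let $a_u$ be the
columns of $A_t$ and let $\bar a=A_t\theta_t$. The update rule gives
\[
\KL(h\|\theta_{t+1})-\KL(h\|\theta_t)
=-\gamma\langle e_t,e_t+\zeta_t\rangle
+\log\sum_u\theta_t(u)\,e^{\gamma\langle a_u-\bar a,\,e_t+\zeta_t\rangle}.
\]
The first term has conditional mean $-\gamma\|e_t\|^2$. For the second, Jensen's
inequality moves $\E_t$ inside the logarithm. Since $\|a_u-\bar a\|\le2B$,
\[
\E_t\,e^{\gamma\langle a_u-\bar a,\zeta_t\rangle}\le e^{2\gamma^2\sigma^2B^2}.
\]
For $u\sim\theta_t$, the variable $\langle a_u-\bar a,e_t\rangle$ has mean zero
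and lies in an interval of length $2B\|e_t\|$. Hoeffding's lemma gives
\[
\sum_u\theta_t(u)\,e^{\gamma\langle a_u-\bar a,e_t\rangle}
\le e^{\gamma^2B^2\|e_t\|^2/2}\le e^{\gamma\|e_t\|^2/2}.
\]
Therefore
\[
\E_t\,\KL(h\|\theta_{t+1})\le\KL(h\|\theta_t)-\frac\gamma2\|e_t\|^2
+2\gamma^2\sigma^2B^2.
\]
Sum over $t$ and use $\KL(h\|\theta_1)\le\log m$ to get
\[
\frac1T\sum_t\E\|e_t\|^2\le\frac{2\log m}{\gamma T}+4\gamma\sigma^2B^2
=\Big(6+\frac{16}3\Big)\frac{B^2\sqrt{\log m}}{\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Privacy follows from Theorem~\ref{thm:priv1} and (P2), because $n^2/N^2=\rho$. By
Lemma~\ref{lem:track} and the Cauchy--Schwarz inequality, the average estimation
error is at most $\sqrt{12}\,\alpha$. Lemma~\ref{lem:descent} then gives the bound
$(3/2+2\sqrt{12})\alpha\le9\alpha$.
\end{proof}

\section{Proofs for Section~\ref{sec:multi}}

\subsection{Privacy}

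\begin{proof}[Proof of Theorem~\ref{thm:priv2}]
Each $w_t$ is a function of earlier releases, and $\|w_t-w_{t-1}\|\le\eta$
whatever those releases are. By Theorem~\ref{thm:priv1}, the trackers cost at most
$\rho/2$ together.

If $r>\alpha$, there are also $P$ releases of $\Xi(w_t)$, each of sensitivity
$2r/N$. There are at most $T$ releases of $\Xi(w_t)-\Xi(w_{t-1})$, each of
sensitivity $2\Lambda\eta/N$. By (P1) these cost at most
\[
P\,\frac{(2r/N)^2}{2\sigma_1^2}+T\,\frac{(2\Lambda\eta/N)^2}{2\sigma_2^2}
=\frac\rho4+\frac\rho4.
\]
The order of all releases is fixed in advance, so (P2) applies.
\end{proof}

\subsection{Utility}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Averaging the splitting over the data gives
\[
v_t-\nabla F(w_t)=\sum_{j=1}^J\big(\hat g_t^j-A^j(w_t)h_j\big)
+\big(\hat\Xi_t-\Xi(w_t)\big).
\]

\emph{The scales.} Suppose $J\ge1$ and let $\nu=n/\sqrt{2J}$. The quantity
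$\nu^2\psi_\nu(m)^2=\min\{\nu^2,m,\nu\sqrt{\log m}\}$ is nondecreasing in $\nu$,
so $T$ meets the hypothesis of Lemma~\ref{lem:track}. Also
$\psi_\nu\le\sqrt{2J}\,\psi_n$. Hence tracker $j$ has average error at most
$\sqrt{24J}\,B_j\psi_n(m_j)$. The scales contribute at most
$5(\alpha-\mathcal E)$ in total, and this also holds when $J=0$.

\emph{The remainder.} If $r\le\alpha$, the error is $\|\Xi(w_t)\|\le\alpha$. Now
suppose $r>\alpha$. Then $r>\mathcal E$, so
\[
\mathcal E=a+r\kappa,\qquad\text{where }a=(r\Lambda R)^{1/3}\kappa^{2/3}\le\alpha.
\]
The increments telescope. Thus $\hat\Xi_t-\Xi(w_t)$ is the sum of the independent
noise vectors added since the last reset, including that of the reset. With
$\ell=\eta T=R/\alpha$ and $P=\lceil\Lambda\ell/r\rceil$,
\[
\E\|\hat\Xi_t-\Xi(w_t)\|^2\le d\Big(\sigma_1^2+\frac TP\sigma_2^2\Big)
=8\kappa^2\Big(r^2P+\frac{\Lambda^2\ell^2}P\Big)
\le16\kappa^2r\Lambda\ell+8\kappa^2r^2.
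\]
Since $\kappa^2r\Lambda\ell=a^3/\alpha\le a^2$, the expected error is at most
$4a+3r\kappa\le4\mathcal E$.

In both cases the total is at most
$5(\alpha-\mathcal E)+\max\{\alpha,4\mathcal E\}\le6\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:descent} and \ref{lem:error} give
$\E\|\nabla F(\hat w)\|\le\frac32\alpha+12\alpha\le14\alpha$. The iteration count
follows from $P\le1+\Lambda R/\alpha^2$ and $n^2\psi_n(m_j)^2\le m_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $C$ denote constants that depend only on $p,s,M,G,L,R$. For every $J\ge1$,
Lemma~\ref{lem:interp} below gives a splitting with
\[
m_j=s^p2^{jp},\qquad B_j=C2^{-js},\qquad r=C2^{-Js},\qquad\Lambda=C.
\]

(a) Take $J=\lceil(\log_2n)/s\rceil$, so that $\mathcal E\le r\le C/n$. If
$p\le2s$, then $B_j\psi_n(m_j)\le C2^{j(p/2-s)}/n\le C/n$ for all $j$. Now let
$p>2s$. For $2^{jp}\le n$ we have
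\[
B_j\psi_n(m_j)\le C2^{j(p/2-s)}/n\le Cn^{-1/2-s/p}.
\]
For $2^{jp}>n$ we have $B_j\le Cn^{-s/p}$ and
$\psi_n(m_j)\le C(\log n)^{1/4}/\sqrt n$. In all cases
$\alpha\le Cn^{-\min\{1,1/2+s/p\}}(\log n)^{7/4}$.

(b) Take the least $J$ with $2^J\ge(dn)^{2/(3p-4s)}$. The bounds
$C2^{j(p/2-s)}/n$ grow geometrically in $j$, so
\[
\sum_jB_j\psi_n(m_j)\le\frac Cn(dn)^{\frac{p-2s}{3p-4s}}
=C\kappa^{2/3}(dn)^{-\frac{2s}{9p-12s}},
\]
where we used $\kappa^{2/3}=(dn)^{1/3}/n$. Since $r\le C$, we have
$\mathcal E\le Cr^{1/3}\kappa^{2/3}$. To see this, use the second term of the
minimum in \eqref{eq:cost} if $\kappa\le1$, and the first otherwise. Finally,
$r^{1/3}\le C(dn)^{-2s/(9p-12s)}$ and $J\le C\log(dn)$.

In both parts $\sum_jm_j$ and $1/\alpha$ are polynomial in $n$ and $d$, and hence
so is $T$. An iteration uses $O(N+\sum_jm_j)$ gradient evaluations and vector
operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
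Let $r_0$ be the diameter of $\X$, $r_j=2^{-j}r_0$ and $J=\lceil\log_2n\rceil$.
Let $U_j$ be the centers of a smallest $r_j$-cover, so that $U_0=\{u_0\}$. Give
each $u\in U_j$, $j\ge1$, a parent $\pi(u)\in U_{j-1}$ within distance $r_{j-1}$.
For a record $x$, fix $x^J\in U_J$ within distance $r_J$ and put
$x^{j-1}=\pi(x^j)$.

Let $g_0(w)=\nabla f(w,u_0)$, and let $\phi_j(x)$ be the point mass at $x^j$. Let
column $u$ of $A^j(w)$ be $\nabla f(w,u)-\nabla f(w,\pi(u))$. The sum over scales
telescopes and leaves $\xi(w,x)=\nabla f(w,x)-\nabla f(w,x^J)$. By
\eqref{eq:metric}, this is a splitting with $m_j=\Cov(r_j)$, $B_j=2r_j$,
$r=r_J\le r_0/n$ and $\Lambda=2L$. Its cost is at most $2J^{3/2}\Psi_n+r_0/n$.

Finally, $\Cov(r_0/3)\ge2$, and $\psi_n(2)\ge1/n$ for $n\ge2$. Hence
$r_0/n\le3\Psi_n$, and Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\subsection{Lower bounds}

We reduce from mean estimation through a Huber loss, as \citet{arora} do. The
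hard dataset is a direct sum of small instances, in the spirit of \citet{buv}.
Let $H(w)=\|w\|^2/2$ for $\|w\|\le1$ and $H(w)=\|w\|-1/2$ otherwise. For a map
$\mu:\X\to\R^d$ with $\|\mu(x)\|\le1/2$, put
\begin{equation}\label{eq:hard}
f(w,x)=H(w)-\langle w,\mu(x)\rangle,\qquad w_1=0.
\end{equation}
This loss is convex, with $G\le3/2$, $L=1$ and $R\le1/8$. Its gradient depends on
$x$ only through $-\mu(x)$, and $\nabla F(w)=\nabla H(w)-\frac1N\sum_i\mu(x_i)$.

\begin{Lemma}\label{lem:blocks}
Let $K,b,g$ be positive integers with $Kb\le d$ and $Kg\le N$, and let $a>0$.
Divide the first $Kb$ coordinates into $K$ blocks of length $b$. Suppose that for
each $k\le K$ and $\omega\in\{\pm1\}^b$ there is a record $z_{k,\omega}$ such that
$\mu(z_{k,\omega})$ equals $a\omega/\sqrt b$ on block $k$ and zero elsewhere.
Consider an algorithm that is either
\begin{enumerate}
\item[(i)] $\rho$-zCDP, with $g^2\rho\le b/8$; or
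\item[(ii)] $(\epsilon,\delta)$-DP, with $b=1$ and $\delta\le\epsilon\le1/(6g)$.
\end{enumerate}
Then $\E\|\nabla F(\hat w)\|\ge ag\sqrt K/(4N)$ on some dataset.
\end{Lemma}

\begin{proof}
Draw $\omega_1,\dots,\omega_K$ independently and uniformly. Take $g$ copies of
each $z_{k,\omega_k}$, and fill the other positions with one fixed record. The
mean of $\mu$ is $c+\tau(\omega_1,\dots,\omega_K,0)$, where $c$ is fixed and
$\tau=ag/(N\sqrt b)$. Guess each of the $Kb$ bits by the sign of the matching
coordinate of $\nabla H(\hat w)-c$. If $W$ guesses are wrong, then
\[
\|\nabla F(\hat w)\|\ge\tau\sqrt W\ge\tau W/\sqrt{Kb}.
\]
It therefore suffices to prove $\E W\ge Kb/4$.

In case (i), fix $k$ and let $\omega_{-k}$ denote the other blocks. Changing
$\omega_k$ changes $g$ records. By independence of the bits, convexity of $\KL$
and (P3),
\[
\sum_{l=1}^bI(\omega_{k,l};\hat w)\le I(\omega_k;\hat w)
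\le I(\omega_k;\hat w\mid\omega_{-k})\le g^2\rho.
\]
By Pinsker's inequality, bit $l$ is guessed correctly with probability at most
$\frac12+\sqrt{I(\omega_{k,l};\hat w)/2}$. By concavity, the average over $l$ is
at most $\frac12+\sqrt{g^2\rho/(2b)}\le\frac34$.

In case (ii), the outputs on neighboring datasets are within total variation
$e^\epsilon-1+\delta\le3\epsilon$. Flipping one bit changes $g$ records, so it
moves the output by at most $3g\epsilon\le\frac12$ in total variation. Each guess
is again correct with probability at most $\frac34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Fix a smooth $\chi:\R^p\to[0,1]$ supported in $(-\frac12,\frac12)^p$ with
$\chi(0)=1$. For an integer $q\ge2$, divide $[0,1]^p$ into $m=q^p$ equal cubes.
Assign a unit vector $u_z$ to each center $z$, and put
\[
\mu(x)=a\sum_z\chi(q(x-z))\,u_z,\qquad a=c_{p,s}\,q^{-s}.
\]
The summands have disjoint supports. So for a small enough $c_{p,s}\in(0,\frac12]$,
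the gradient of \eqref{eq:hard} is $(s,1)$-smooth in the record for every choice
of the $u_z$.

Take $b=1$, $g=\lfloor1/(6\epsilon)\rfloor\ge1/(12\epsilon)$ and
$K=\lfloor\min\{m/2,\epsilon N\}\rfloor\ge\min\{m,\epsilon N\}/4$. Since
$2K\le m$ and $K\le d$, we can choose the $u_z$ as Lemma~\ref{lem:blocks}
requires. Also $Kg\le N$. The error is therefore at least
\[
\frac{a\sqrt{\min\{m,\epsilon N\}}}{96\,\epsilon N}.
\]
The choice $q=2$ gives $\Omega(1/(\epsilon N))$, and
$q=\lceil(\epsilon N)^{1/p}\rceil$ gives $\Omega((\epsilon N)^{-1/2-s/p})$.

(b) Choose $r$ with $r\psi_n(m)\ge\Psi_n/2$, where $m=\Cov(r)$. Then $m\ge2$ and
$r<1$. A maximal set with pairwise distances greater than $r$ is an $r$-cover, so
it has a subset $Z$ of size $m$. For unit vectors $u_z$, put
\[
\mu(x)=\sum_{z\in Z}\max\{0,\,r/2-\varrho(x,z)\}\,u_z.
\]
At most one summand is nonzero at each $x$, and each summand is $1$-Lipschitz. If
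$x$ and $x'$ activate different centers $z$ and $z'$, then
\[
\|\mu(x)-\mu(x')\|\le r-\varrho(x,z)-\varrho(x',z')\le\varrho(x,x').
\]
Thus \eqref{eq:metric} holds, and $\mu(z)=au_z$ with $a=r/2$.

Let $K,b$ be positive integers with $K2^b\le m$ and $K\sqrt b\le n$. Take
$g=\lfloor\sqrt{b/(8\rho)}\rfloor\ge\frac12\sqrt{b/(8\rho)}$. Then $Kg\le N$ and
$Kb\le n^2\le d$, so Lemma~\ref{lem:blocks} gives error at least
$r\sqrt{Kb}/(46n)$. It remains to choose $K$ and $b$.

If $m\le4n^2$, take $b=1$ and $K=\lfloor\min\{m/2,n\}\rfloor$. Then
\[
\frac{\sqrt{Kb}}n\ge\frac12\min\Big\{\frac{\sqrt m}n,\frac1{\sqrt n}\Big\}
\ge\frac{\psi_n(m)}{2(\log(4n^2))^{1/4}}.
\]
If $m>4n^2$, take $b=\lfloor\min\{\frac12\log_2m,\,n^2\}\rfloor$ and
$K=\lfloor n/\sqrt b\rfloor$. Then $K2^b\le n\sqrt m\le m$ and
$b\ge\frac14\min\{\log m,n^2\}$, so
\[
\frac{\sqrt{Kb}}n\ge\frac{b^{1/4}}{\sqrt{2n}}\ge\frac{\psi_n(m)}2.\qedhere
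\]
\end{proof}

\section{Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Put $e_t=v_t-\nabla F(w_t)$. If $v_t\ne0$, then
\[
\Big\langle\nabla F(w_t),\frac{v_t}{\|v_t\|}\Big\rangle\ge\|v_t\|-\|e_t\|
\ge\|\nabla F(w_t)\|-2\|e_t\|.
\]
Smoothness gives
\[
F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|e_t\|+L\eta^2/2.
\]
This also holds if $v_t=0$, because then $\|e_t\|=\|\nabla F(w_t)\|$. Sum over
$t$, divide by $\eta T$ and take expectations. The claim follows from
$R/(\eta T)=\alpha$ and $L\eta\le\alpha$.
\end{proof}

\begin{Lemma}\label{lem:interp}
Suppose the gradient is $(s,M)$-smooth in $x\in[0,1]^p$. For every $J\ge1$ there
is a splitting with $m_j=s^p2^{jp}$, $B_j=C2^{-js}$, $r=C2^{-Js}$ and
$\Lambda=CL$, where $C$ depends only on $p,s,M,G$. Each column of $A^j(w)$, and
each value $\xi(w,x)$, takes $O(s^p)$ gradient evaluations.
\end{Lemma}

\begin{proof}
Partition $[0,1]^p$ into nested dyadic cubes of side $2^{-j}$. On each cube, let
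$I_j(w,\cdot)$ be the polynomial of degree at most $s-1$ in each variable that
agrees with $\nabla f(w,\cdot)$ on a product grid of $s^p$ nodes. The grid is the
same in every cube after rescaling. Thus $I_j(w,x)$ is a linear combination of
$s^p$ gradients, with coefficients that do not depend on $w$ and whose absolute
values sum to at most $C$.

Interpolation reproduces the Taylor polynomial of degree $s-1$ at the center of
the cube. That polynomial is within $C2^{-js}$ of $\nabla f(w,\cdot)$ on the cube.
Hence
\[
\|\nabla f(w,x)-I_j(w,x)\|\le C2^{-js}\qquad(j\ge1).
\]
Set $I_0=0$. The inequality then holds for $j=0$ as well, since
$\|\nabla f\|\le G$. Take $g_0=0$ and $\xi=\nabla f-I_J$. Then
$\|\xi\|\le C2^{-Js}$, and $\xi$ is $CL$-Lipschitz in $w$.

On a cube of side $2^{-j}$, the difference $I_j-I_{j-1}$ is a polynomial of the
same degrees, with norm at most $C2^{-js}$. Expand it in the product Bernstein
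basis of that cube. The $s^p$ basis functions are nonnegative and sum to $1$. Let
$U_j$ be the set of pairs of a cube and one of its basis functions. Let
$\phi_j(x)$ hold the values at $x$ of the basis functions of the cube containing
$x$, and zero elsewhere. Let the columns of $A^j(w)$ be the vector coefficients.
Then $A^j(w)\phi_j(x)=I_j(w,x)-I_{j-1}(w,x)$.

For scalar polynomials of these degrees, equivalence of norms bounds each
Bernstein coefficient by $C$ times the supremum over the cube. The constant is
unchanged by rescaling. Applying this to $\langle u,I_j-I_{j-1}\rangle$ for every
unit vector $u\in\R^d$ bounds each column by $C2^{-js}$, with no dependence on
$d$.
\end{proof}

\end{document}
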